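# A sharp order-$N$ loss of decay rate for HIGS-based resonant control of undamped structures with $N$ modes in a fixed band

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much decay rate can be lost when the integrator of an integral resonant controller (IRC) is replaced by a hybrid integrator-gain system (HIGS). The plants are SISO undamped negative imaginary structures with $N$ modes whose natural frequencies lie within a fixed ratio $\Omega>1$. For every $N\ge5$, we construct such a plant on which a first-order linear IRC has at least $N/2$ times the asymptotic decay rate of any HIGS-based IRC or HIGS-based $\mathrm{PII}^2\mathrm{RC}$. The bound holds for every network, of any size, formed from HIGS elements and nonnegative gains by series connections, parallel connections and negative feedthrough loops. Conversely, for every plant in the class, we convert any stabilizing IRC into a HIGS-based IRC whose rate is smaller by a factor of at most $C(\Omega)N$. The worst-case loss is therefore of exact order $N$.

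**Keywords:** hybrid integrator-gain system, integral resonant control, negative imaginary system, decay rate, performance limitation.

## I. INTRODUCTION

Negative imaginary (NI) systems theory [1], [2] explains why flexible structures with colocated force actuators and position sensors can be damped robustly by positive position feedback. One of the simplest controllers that it covers is the integral resonant controller (IRC) [3], which is an integrator closed around a negative feedthrough. An IRC stabilizes such a structure whenever the DC loop gain is below one.

A hybrid integrator-gain system (HIGS) [4] is an integrator that turns into a static gain when its input and output are about to leave a sector. Its describing function lags by only about $38^\circ$ at high frequencies, and it can remove overshoot that no linear controller can remove [5]. A single HIGS, a multi-HIGS and a suitable cascade of two HIGS are nonlinear NI systems that can stabilize linear NI plants [6], [7]. Digital versions, with experiments, are developed in [8].

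Shi and Petersen [9] combined the two ideas. They replaced the integrators of an IRC, and of a proportional-integral-double-integral resonant controller ($\mathrm{PII}^2\mathrm{RC}$), by HIGS elements. Their results state that both controllers can be tuned to asymptotically stabilize any minimal, strictly proper SISO NI plant. The replacement is motivated by performance, but no convergence rate is given. This raises a question: can those results be strengthened to guarantee the rate of the linear IRC, perhaps up to a constant factor or with more HIGS elements?

In this paper, we show that they cannot, and we find the order of the best guarantee. We consider undamped plants with $N$ modes whose natural frequencies lie within a ratio $\Omega>1$.

1. For $N\ge5$, there is such a plant on which a linear IRC has decay rate $\delta$, while every HIGS network has rate at most $2\delta/N$ (Theorem 1). A network may contain any number of HIGS elements, nonnegative gains and negative feedthrough loops, but no linear filters.
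2. For every such plant and every IRC with rate $\sigma_0>0$, a HIGS-based IRC with one HIGS has rate at least $c(\Omega)\sigma_0/(2N+1)$ (Theorem 2).

The stability results in [6]–[9] give no such comparison, and the LMI conditions in [10] test one given loop at a time. The closest rate bounds that we know concern one oscillator with bounded variable stiffness [11] and planar switched systems [12]. They do not address the dependence on the number of modes.

Several of our tools are classical. Coalescing poles are a known feature of decay rate optimization [13]. The proof of Theorem 1 follows the rigorous describing function method of [14], applied to decaying oscillations such as those treated approximately in [15]. The proof of Theorem 2 views one loop as a perturbation of another, in the spirit of [16]. Its main additional ingredient is an inequality that controls a signal through the increases of its modulus (Lemma 5).

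Section II defines the plants and controllers. Section III constructs the plant of Theorem 1, and Section IV proves the matching guarantee. Section V relates the results to the mass-spring example of [9], and Section VI concludes.

*Notation:* We write $j=\sqrt{-1}$ and $x_+=\max\{x,0\}$. The Euclidean norm is $|\cdot|$, and the norms of $L^2(\mathbb R)$ and $L^2(0,T)$ are $\|\cdot\|$ and $\|\cdot\|_T$. The median of three real numbers is $\operatorname{med}$, and $\operatorname{Log}$ is the principal logarithm. The time derivative of $|z|$ is $|z|'$.

## II. PRELIMINARIES

### A. Negative imaginary plants

We consider plants of the form
$$
\ddot q+\Lambda q=bu,\qquad y=b^Tq,\qquad G(s)=\sum_{i=1}^N\frac{b_i^2}{s^2+\omega_i^2},\tag{1}
$$
where $\Lambda=\operatorname{diag}(\omega_1^2,\dots,\omega_N^2)$, $0<\omega_1<\dots<\omega_N$, and every $b_i$ is real and nonzero. These systems are minimal and NI. Let $\mathcal P(N,\Omega)$ be the set of plants (1) with $\omega_N\le\Omega\omega_1$. Controllers are applied in positive feedback, with input $y$ and output $u$.

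**Definition 1.** Let $x$ be the state of the interconnection of $G$ and a controller $\mathcal K$. The *decay rate* $\sigma(G,\mathcal K)$ is the supremum of the numbers $\sigma>0$ for which there is an $M$ such that every solution satisfies $|x(t)|\le M\mathrm e^{-\sigma t}|x(0)|$ for $t\ge0$. It is zero if there is no such $\sigma$.

### B. Integral resonant control

An integrator $\Gamma/s$ with $\Gamma>0$, closed around a feedthrough $D<0$, gives the IRC
$$
K(s)=\frac{\Gamma}{s+a},\qquad a=-\Gamma D>0.\tag{2}
$$
It stabilizes (1) if and only if $\Gamma G(0)<a$. In that case, $\sigma(G,K)$ is the distance from the closed-loop poles to the imaginary axis.

### C. Hybrid integrator-gain systems and their networks

A HIGS with parameters $\omega_h,k_h>0$ has input $e$ and a state $x_h$ that is also its output. Both signals are locally absolutely continuous and satisfy $ex_h\ge x_h^2/k_h$. At almost every time,
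$$
\begin{cases}
x_h=k_he\ \text{ and }\ \omega_he^2>k_he\dot e&\text{(gain mode), or else}\\
\dot x_h=\omega_he&\text{(integrator mode).}
\end{cases}\tag{3}
$$

**Definition 2.** *HIGS networks* and their *DC gains* $\kappa$ are defined recursively.

1. A HIGS is a network with $\kappa=k_h$. A static gain $k_p\ge0$ is a network with $\kappa=k_p$.
2. The series connection and the parallel sum of two networks are networks, with DC gains $\kappa_1\kappa_2$ and $\kappa_1+\kappa_2$ respectively.
3. Suppose a network has input $e$, output $u$ and DC gain $\kappa_1$, and let $D<0$. Setting $e=y+Du$ gives a network from $y$ to $u$ with DC gain $\kappa_1/(1-\kappa_1D)$.

The HIGS-based IRC of [9] is rule 3 applied to one HIGS. The HIGS-based $\mathrm{PII}^2\mathrm{RC}$ is rule 3 applied to the sum of a gain, a HIGS and a cascade of two HIGS. The value $\omega_h=0$ is also allowed in [9]. Such an element can remain at rest, so for Theorem 1 it may be replaced by the zero gain.

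**Lemma 1.** Consider a HIGS network $\mathcal H$ with input $y$, output $u$ and DC gain $\kappa$.

(a) At every time, $u=\gamma y$ for some $\gamma\in[0,\kappa]$, and all internal signals are bounded by a constant times $|y|$. Real multiples and time shifts of solutions are solutions.

(b) If $G$ has the form (1) and $\kappa G(0)\ge1$, then $\sigma(G,\mathcal H)=0$.

*Proof.* At each time, a HIGS acts as a gain in $[0,k_h]$. The gain formulas in Definition 2 are continuous and nondecreasing on nonnegative arguments, so the bounds in (a) follow by induction. The last statement of (a) follows from (3).

For $\mu\ge0$, a HIGS with input $\mathrm e^{\mu t}$ has the solution $x_h=\min\{k_h,\omega_h/\mu\}\mathrm e^{\mu t}$, where the minimum is $k_h$ if $\mu=0$. Hence the network has a solution with $y=\mathrm e^{\mu t}$ and $u=\kappa(\mu)\mathrm e^{\mu t}$, where $\kappa(\mu)\in[0,\kappa]$ is continuous and $\kappa(0)=\kappa$. Since $G(\mu)\to0$ as $\mu\to\infty$, some $\mu\ge0$ satisfies $\kappa(\mu)G(\mu)=1$. Then $q=(\mu^2I+\Lambda)^{-1}bu$ gives a closed-loop solution that does not decay. ∎

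Rule 3 creates algebraic loops, and we do not assume that their solutions are unique. We use instead the following approximation, which is a version of Moreau's catching-up scheme [17]; compare the trimodal discrete-time HIGS in [8].

**Lemma 2.** For every HIGS network and every $T>0$, there are continuous maps $\Phi_n:C[0,T]\to C[0,T]$, $n\ge1$, with the following properties.

(a) $\Phi_n(y)(t)$ lies between $0$ and $\kappa y(t)$ for all $t$.

(b) Suppose that, along a sequence $n\to\infty$, the functions $y_n$ have a common Lipschitz constant and converge uniformly to $y$. Then a subsequence of $\Phi_n(y_n)$ converges uniformly to the output of a solution of the network with input $y$.

*Proof.* Given a vector $\bar x$, replace the $i$th HIGS by the static relation
$$
x_i=\operatorname{med}(0,\bar x_i,k_{h,i}e_i).
$$
By induction, this static network has a unique solution for each input value $y$, all its signals are Lipschitz in $(y,\bar x)$, and its output is nondecreasing in $y$. For rule 3, this holds because $e-Du(e,\bar x)$ increases in $e$ with slope at least one. The bounds of Lemma 1(a) also hold for the static network.

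Let $\Delta=T/n$ and $\bar x^0=0$. At step $l$, solve the static network with data $(y(l\Delta),\bar x^l)$, and set
$$
\bar x_i^{l+1}=x_i^l+\Delta\,\omega_{h,i}e_i^l .
$$
Interpolate all signals linearly. Define $\Phi_n(y)$ as the pointwise median of $0$, $\kappa y$ and the interpolated output. This map is continuous and satisfies (a).

The signals at step $l$ also solve the static network with data $(y(l\Delta),x^l)$. Under the hypothesis of (b), these data differ from those of step $l+1$ by $O(\Delta)$. Thus the interpolants are uniformly bounded and uniformly Lipschitz, and a subsequence converges uniformly. The limit satisfies the interconnection equations and the sector constraints, so the final median has no effect on it.

It remains to check (3). On a compact interval where the limit $e_i$ is positive, we have for large $n$
$$
x_i^{l+1}=\min\{x_i^l+\Delta\omega_{h,i}e_i^l,\ k_{h,i}e_i^{l+1}\}.
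$$
Therefore $\dot x_i\le\omega_{h,i}e_i$ almost everywhere there, with equality where $x_i<k_{h,i}e_i$. Also, $\dot x_i=k_{h,i}\dot e_i$ almost everywhere on the set where $x_i=k_{h,i}e_i$. This gives (3) when $e_i>0$, and the case $e_i<0$ is symmetric. On the set where $e_i=0$, we have $x_i=0$, and hence $\dot x_i=0$ almost everywhere. ∎

The same scheme, combined with an Euler step for (1), gives a closed-loop solution on $[0,\infty)$ from every initial state that satisfies the sector constraints.

## III. A PLANT THAT EVERY HIGS NETWORK DAMPS SLOWLY

In this section, we prescribe the poles of a linear IRC loop and recover the plant from them. We then show that every HIGS network leaves a slow solution on this plant.

### A. Construction of the plant

We use the Hermite–Biehler theorem in Foster's form [18]. Let $\chi$ be a monic real polynomial of degree $2N+1$ with all roots in the open left half plane. Then its even and odd parts satisfy
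$$
\chi_o(s)=s\prod_{i=1}^N(s^2+\omega_i^2),\qquad
\frac{\chi_e(s)}{\chi_o(s)}=\frac{r_0}{s}+\sum_{i=1}^N\frac{r_is}{s^2+\omega_i^2},\tag{4}
$$
with distinct $\omega_i>0$ and $r_0,\dots,r_N>0$.

For $0<\delta<1/2$, define
$$
\chi(s)=(s+\delta)(s^2+s+1)\big((s+\delta)^2+1\big)^{N-1},\qquad a=1+(2N-1)\delta,
$$
$$
G_\delta(s)=1-\frac{s\,\chi_e(s)}{a\,\chi_o(s)},\qquad K_\delta(s)=\frac{a}{s+a}.\tag{5}
$$
Thus $K_\delta$ is the IRC with $\Gamma=a$ and $D=-1$.

**Lemma 3.** The transfer function $G_\delta$ has the form (1) with $N$ modes, and $\sigma(G_\delta,K_\delta)=\delta$. As $\delta\to0$, each $\omega_i$, the DC gain $G_\delta(0)$ and $|b|^2$ tend to $1$.

*Proof.* The coefficient of $s^{2N}$ in $\chi$ is $a$, so (4) gives $r_0+\dots+r_N=a$. Hence
$$
G_\delta(s)=\sum_{i=1}^N\frac{r_i\omega_i^2/a}{s^2+\omega_i^2}.
$$
The closed-loop characteristic polynomial is $(s+a)(1-K_\delta G_\delta)\chi_o/s=\chi$. Its rightmost roots have real part $-\delta$.

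As $\delta\to0$, we have $\chi_o\to s(s^2+1)^N$ and $r_0=\chi(0)/\chi'(0)\to0$. Thus $\omega_i\to1$ and $G_\delta(0)=1-r_0/a\to1$. These limits imply $|b|^2\to1$. ∎

### B. A bound for all HIGS networks

The mechanism is a mismatch of complex gains. The poles of the linear loop coalesce at $-\delta\pm j$ because $K_\delta(j)\approx(1-j)/2$. However, when a real time-varying gain in $[0,1]$ acts on a sinusoid, its first-harmonic gain has imaginary part at most $1/\pi<1/2$ in modulus. The proof turns this mismatch into an exact slow solution.

**Theorem 1.** Let $N\ge5$ and $\Omega>1$. For all sufficiently small $\delta>0$, the plant $G_\delta$ belongs to $\mathcal P(N,\Omega)$, the IRC $K_\delta$ has decay rate $\delta$, and
$$
\sigma(G_\delta,\mathcal H)\le\frac{2\delta}{N}\qquad\text{for every HIGS network }\mathcal H.
$$

*Proof.* The first two claims follow from Lemma 3. Write $G=G_\delta$ and $m=N-1$. By Lemmas 1(b) and 3, we may assume that $\kappa<1/G(0)\le1.01$. None of the smallness conditions on $\delta$ below involves the network.

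***Step 1: the complex frequency.*** Let
$$
Q=\{\lambda\in\mathbb C:\ |\operatorname{Re}\lambda|\le1.9,\ |\operatorname{Im}\lambda|\le5\}.
$$
For $\lambda\in Q$, put
$$
\zeta=\tanh\frac{\lambda}{2m},\qquad s=j+\delta\zeta=:\alpha+j\omega .
$$
For real $X,Y$ with $|Y|<\pi/2$,
$$
|\operatorname{Re}\tanh(X+jY)|=\frac{|\sinh X|\cosh X}{\cosh^2X-\sin^2Y}\le\frac{|X|}{\cos^2Y}.
$$
Since $m\ge4$, it follows that
$$
|\alpha|\le\frac{0.95\,\delta}{m\cos^2(5/8)}\le\frac{1.5\,\delta}{m}\le\frac{2\delta}{N}.\tag{6}
$$

Let $B(s)=\chi(s)/\chi(-s)$. As $\delta\to0$, uniformly in $\lambda\in Q$,
$$
\frac{(s+\delta)^2+1}{(s-\delta)^2+1}\to\frac{\zeta+1}{\zeta-1}=-\mathrm e^{\lambda/m},\qquad
\frac{(s+\delta)(s^2+s+1)}{(\delta-s)(s^2-s+1)}\to1 .
$$
Hence $B(s)\to(-1)^m\mathrm e^\lambda$ uniformly. By (5), the balance equation $gG(s)=1$ for a complex gain $g$ becomes, after clearing denominators,
$$
B(s)=\Psi(s,g):=\frac{g(a+s)-a}{g(a-s)-a}.\tag{7}
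$$

Let $\mathcal G=\{g\in\mathbb C:|g|\le2,\ |\operatorname{Im}g|\le0.36\}$ and $\varrho=j(2g-1)$. On $\mathcal G$ we have $|\operatorname{Re}\varrho|\le0.72$, so $1\pm\varrho$ have real parts at least $0.28$. Uniformly on $Q\times\mathcal G$,
$$
\Psi(s,g)\to-j\,\frac{1-\varrho}{1+\varrho}=-j\mathrm e^{L(g)},\qquad L(g):=\operatorname{Log}(1-\varrho)-\operatorname{Log}(1+\varrho).
$$
Here $|\operatorname{Re}L|\le\ln(1.72/0.28)<1.82$ and $|\operatorname{Im}L|<\pi$. Consequently, we can write
$$
\frac{\Psi(s,g)}{B(s)}=\mathrm e^{F(\lambda,g)-\lambda},\qquad F(\lambda,g)=L(g)+(-1)^N\frac{j\pi}{2}+\varepsilon(\lambda,g),
$$
where $\varepsilon$ is continuous and tends uniformly to zero as $\delta\to0$. Since $1.82<1.9$ and $3\pi/2<5$, the function $F$ maps $Q\times\mathcal G$ into $Q$ for small $\delta$. Moreover, $\lambda=F(\lambda,g)$ implies (7).

Put $s_k=\alpha+jk\omega$. We have $|s_k^2+\omega_i^2|\ge k^2\omega^2-\alpha^2-\omega_i^2$. By Lemma 3, for small $\delta$ and all $\lambda\in Q$,
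$$
0<\pi/\omega<4,\qquad (k^2-1)|G(s_k)|\le1.05\quad\text{for all }k\ge3.\tag{8}
$$

***Step 2: the waveform.*** For a real function with $p(\theta+\pi)=-p(\theta)$, write
$$
p(\theta)=\sum_{k\ge1\text{ odd}}\operatorname{Im}(p_k\mathrm e^{jk\theta}),\qquad \|p\|_*^2=\frac2\pi\int_0^\pi p^2\,d\theta=\sum_k|p_k|^2 .
$$
Let $\mathcal S$ be the set of such functions $h$ with $h_1=0$ and $\sum_k(k^2-1)^2|h_k|^2\le0.6^2$. This set is convex and compact in the uniform norm, and its members have a common Lipschitz constant. The sum of $(k^2-1)^{-2}$ over odd $k\ge3$ is at most $1/32$. Hence every $h\in\mathcal S$ satisfies $\|h\|_*\le0.075$ and $|h(0)|\le0.11$.

For $(\lambda,h)\in Q\times\mathcal S$, set
$$
p(\theta)=\sin\theta-h(0)\cos\theta+h(\theta),\qquad y(t)=\mathrm e^{\alpha t}p(\omega t).
$$
Then $p(0)=p(\pi)=0$, $|p_1|\ge1$ and $\|p\|_*\le1.01$. Apply Lemma 2 with $T=4$, and define
$$
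v(\theta)=\mathrm e^{-\alpha\theta/\omega}\,\Phi_n(y)(\theta/\omega),\qquad0\le\theta\le\pi .
$$
Extend $v$ by $v(\theta+\pi)=-v(\theta)$. Lemma 2(a) gives the pointwise bound
$$
|v-\kappa p/2|\le\kappa|p|/2.\tag{9}
$$

Let $g=v_1/p_1$ and $\varphi=\arg p_1$. The function $p=|p_1|\sin(\theta+\varphi)+h$ is orthogonal to $\cos(\theta+\varphi)$. Thus (9) gives
$$
|\operatorname{Im}g|=\frac{2}{\pi|p_1|}\left|\int_0^\pi\Big(v-\frac{\kappa p}2\Big)\cos(\theta+\varphi)\,d\theta\right|
\le\frac\kappa2\Big(\frac2\pi+\|h\|_*\Big)<0.36 .
$$
Also $|g|\le\kappa\|p\|_*\le2$, so $g\in\mathcal G$. For the higher harmonics, (9) gives
$$
\Big(\sum_{k\ge3}|v_k|^2\Big)^{1/2}\le\frac\kappa2\big(\|h\|_*+\|p\|_*\big)\le0.55 .\tag{10}
$$

***Step 3: the fixed point.*** Define a map $(\lambda,h)\mapsto(\lambda^+,h^+)$ by
$$
\lambda^+=F(\lambda,g),\qquad h_1^+=0,\qquad h_k^+=G(s_k)v_k\quad(k\ge3).
$$
By Step 1, (8) and (10), it maps $Q\times\mathcal S$ into itself. It is continuous, because $\Phi_n$ is continuous and convergence of coefficients in $\mathcal S$ implies uniform convergence. Schauder's theorem gives a fixed point for every $n$.

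Take a convergent subsequence of these fixed points and apply Lemma 2(b). We obtain $(\lambda,h)\in Q\times\mathcal S$ and a solution of the network on $[0,\pi/\omega]$ with
$$
y(t)=\mathrm e^{\alpha t}p(\omega t),\qquad u(t)=\mathrm e^{\alpha t}v(\omega t).\tag{11}
$$
By continuity, (7) holds with $g=v_1/p_1$, and $p_k=G(s_k)v_k$ for odd $k\ge3$.

The input $y$ vanishes at both ends of the interval, so all network signals vanish there by Lemma 1(a). We continue them by multiplying by $-\mathrm e^{\alpha\pi/\omega}$ on each successive interval of length $\pi/\omega$. This gives a network solution that satisfies (11) for all $t\ge0$.

***Step 4: the plant state.*** If $B(s)\ne1$, then $s$ is not a pole of $G$, and (7) gives $p_1=G(s)v_1$. If $B(s)=1$, then $s=j\omega_i$ for some $i$, and (7) gives $v_1=0$. In either case, for every odd $k\ge1$ there is a vector $q^{(k)}\in\mathbb C^N$ with
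$$
(s_k^2I+\Lambda)q^{(k)}=bv_k,\qquad b^Tq^{(k)}=p_k .
$$
In the second case, $q^{(1)}$ is a multiple of the $i$th coordinate vector.

Since $|q^{(k)}|=O(|v_k|/k^2)$ for large $k$, the series $q(t)=\sum_k\operatorname{Im}(q^{(k)}\mathrm e^{s_kt})$ and its first two derivatives converge locally in $L^2$. It solves (1) with the signals (11). We have therefore found a nonzero closed-loop solution with
$$
x(t+\pi/\omega)=-\mathrm e^{\alpha\pi/\omega}x(t).
$$
Hence $\sigma(G,\mathcal H)\le|\alpha|$, and (6) completes the proof. ∎

**Remark 1.** The solution found in Step 4 starts with every HIGS state equal to zero. It cannot be excluded by initializing the controller at rest.

## IV. A MATCHING RATE FOR THE HIGS-BASED IRC

In this section, we show that one HIGS always achieves the order allowed by Theorem 1. Let the IRC (2) stabilize $G\in\mathcal P(N,\Omega)$, with closed-loop poles $\lambda_1,\dots,\lambda_{2N+1}$ and rate $\sigma_0=\sigma(G,K)$. Define
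$$
\tau=\sup_{\omega\in\mathbb R}\sum_{k=1}^{2N+1}\operatorname{Re}\frac1{j\omega-\lambda_k}.
$$
Each term is positive and at most $1/\sigma_0$, and the term of a slowest pole attains this value. Therefore
$$
\frac1{\sigma_0}\le\tau\le\frac{2N+1}{\sigma_0}.\tag{12}
$$

### A. Two estimates

The first estimate describes the linear loop under an error in the controller equation. It uses the classical relation between stored energy and group delay in a lossless network.

**Lemma 4.** Suppose that $\omega_1=1$ and $G(0)=1$. For a trajectory of (1) with Lipschitz input $u$ on $[0,T]$, let $f=\dot u+au-\Gamma y$ and
$$
W_L=\tfrac12|\dot q|^2+\tfrac12q^T\Lambda q-uy+\frac{a}{2\Gamma}u^2 .
$$
Then
$$
\int_0^TW_L\,dt\le\tau\Big(2W_L(0)+\frac{\|f\|_T^2}{2\Gamma}\Big).\tag{13}
$$
Also, $a+1\le5\Omega^2\tau$.

*Proof.* Let $\beta=\Lambda^{-1/2}b$, so that $|\beta|=1$. Stability gives $a>\Gamma$. Define
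$$
\xi=\begin{bmatrix}\Lambda^{1/2}q-\beta u\\ \dot q\\ \sqrt{a/\Gamma-1}\,u\end{bmatrix},\quad
w=\begin{bmatrix}-\sqrt\Gamma\beta\\0\\ \sqrt{a-\Gamma}\end{bmatrix},\quad
J=\begin{bmatrix}0&\Lambda^{1/2}&0\\-\Lambda^{1/2}&0&0\\0&0&0\end{bmatrix}.
$$
Then $|\xi|^2=2W_L$, $|w|^2=a$ and $\sqrt\Gamma\,w^T\xi=au-\Gamma y$. It follows that
$$
\dot\xi=A\xi+wf/\sqrt\Gamma,\qquad A=J-ww^T .
$$
The case $f=0$ is the IRC loop, so the eigenvalues of $A$ are the $\lambda_k$.

For $R=(j\omega I-A)^{-1}$, the identity $A+A^T=-2ww^T$ gives $R+R^*=2Rww^TR^*$. Taking traces yields $|Rw|^2=\operatorname{Re}\operatorname{tr}R\le\tau$. Thus the input-to-state $L^2$ gain of $(A,w)$ is at most $\sqrt\tau$.

The same identity shows that the controllability Gramian of $(A,w)$ is $I/2$. Hence the input $2w^T\mathrm e^{-A^Tt}\xi(0)$ on $t<0$ drives the state from rest to $\xi(0)$, and its squared norm is $2|\xi(0)|^2$. Following this input by $f/\sqrt\Gamma$ on $[0,T]$ proves (13).

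Finally, the numbers $\rho_k=-\operatorname{Re}\lambda_k$ are at least $\sigma_0$ and sum to $a$. Each is therefore at most $a-\sigma_0$. Since $\operatorname{tr}A^3=3|Jw|^2-a^3$ and $\operatorname{Re}\big[(-\lambda_k)^3\big]\le\rho_k^3$, we get
$$
a^3-3\Omega^2a\le-\operatorname{tr}A^3\le\sum_k\rho_k^3\le a^2(a-\sigma_0).
$$
So $\sigma_0^2\le a\sigma_0\le3\Omega^2$, which gives $(a+1)\sigma_0\le5\Omega^2$. The last claim follows from (12). ∎

A HIGS-based IRC dissipates energy only while the modulus of its output increases. The second estimate shows that these increases, together with the low-frequency part of a signal, control its high-frequency part.

**Lemma 5.** Let $Z\in H^1(\mathbb R)$ be real and let $\mu>0$. Write $Z=\ell+r$, where the Fourier transforms of $\ell$ and $r$ are the restrictions of that of $Z$ to $|\omega|\le\mu$ and $|\omega|>\mu$. Then
$$
\mu\|r\|\le8\big(\|(|Z|')_+\|+\|\dot\ell\|\big).
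$$

*Proof.* Let $\phi(x)=x|x|/2$ and $V=|\phi(r)+\phi(\ell)|-\ell^2/2$. The sum $\phi(r)+\phi(\ell)$ has the same sign as $Z$. Hence, almost everywhere,
$$
\dot V-|r|\,|Z|'=\big[\operatorname{sgn}(Z)(|\ell|-|r|)-\ell\big]\dot\ell .
$$
The bracket has modulus at most $|r|$. If $|\ell|>|r|$, this holds because $\operatorname{sgn}Z=\operatorname{sgn}\ell$. Otherwise it follows from the triangle inequality.

Since $V$ vanishes at $\pm\infty$, we obtain $\big|\int|r|\,|Z|'\big|\le\int|r||\dot\ell|$. Using $|\dot Z|=2(|Z|')_+-|Z|'$ almost everywhere and $|\dot r|\le|\dot Z|+|\dot\ell|$, we get
$$
\int|r\dot r|\,dt\le2\|r\|\big(\|(|Z|')_+\|+\|\dot\ell\|\big).\tag{14}
$$

For real $x_1,x_2$, we have $(x_1-x_2)^2\le4|\phi(x_1)-\phi(x_2)|$. Therefore
$$
\|r(\cdot+\Delta)-r\|^2\le4\Delta\int|r\dot r|\,dt\qquad(\Delta\ge0).
$$
Average this inequality over $0\le\Delta\le2/\mu$. For $|\omega|>\mu$, the average of $|\mathrm e^{j\omega\Delta}-1|^2$ is $2-(\mu/\omega)\sin(2\omega/\mu)\ge1$. Plancherel's theorem gives $\mu\|r\|^2\le4\int|r\dot r|\,dt$, and (14) completes the proof. ∎

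### B. Decay rate of the interconnection

**Theorem 2.** For every $\Omega>1$, there is a constant $c(\Omega)>0$ with the following property. Let $N\ge1$, and let the IRC (2) stabilize $G\in\mathcal P(N,\Omega)$. Let $\mathcal H$ be the HIGS-based IRC with parameters
$$
\omega_h=\Gamma,\qquad D=\frac1{k_h}-\frac{\sqrt{a^2+\omega_1^2}}{\Gamma}.\tag{15}
$$
Then, for all sufficiently large $k_h$, we have $D<0$ and
$$
\sigma(G,\mathcal H)\ge\frac{c(\Omega)}{\tau}\ge\frac{c(\Omega)}{2N+1}\,\sigma(G,K).
$$

*Proof.* Rescaling time and the signals preserves (15), so we may assume that $\omega_1=1$ and $G(0)=1$. Then $|b|\le\Omega$ and $\Gamma<a$. Below, $C$, $C_1$ and $C_2$ denote constants that depend only on $\Omega$.

***Step 1: dissipation.*** Put $\bar a=\sqrt{a^2+1}$ and $\kappa=\Gamma/\bar a$. For $k_h>\kappa$, we have $D<0$, and $\kappa$ is the DC gain of $\mathcal H$. Along any solution, define
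$$
z=u/\kappa,\qquad d=y-z,\qquad\epsilon=\Gamma/k_h .
$$
The HIGS input is $e=d+u/k_h$, so its sector constraint is $dz\ge0$. In the integrator mode, $\dot z=\bar ad+\epsilon z$. Almost everywhere in the gain mode, $d=0$, $\dot z=\dot y$ and $z\dot z<\epsilon z^2$. Hence, almost everywhere,
$$
d\dot z\ge\bar ad^2,\qquad|z|'\le\bar a|d|+\epsilon|z|,\qquad|\dot z-\bar ad|\le|\dot y|+\epsilon|z|.\tag{16}
$$

The plant equation becomes $\ddot q+\Lambda_\kappa q=-\kappa bd$, where $\Lambda_\kappa=\Lambda-\kappa bb^T$. We have $\Lambda_\kappa\ge(1-\kappa)\Lambda$ and $1-\kappa>1-a/\bar a\ge1/(2\bar a^2)$. Let $\nu_1^2\le\dots\le\nu_N^2$ be the eigenvalues of $\Lambda_\kappa$, with $\nu_i>0$, and write $\nu=\nu_1$. Interlacing for a rank-one perturbation gives
$$
\frac1{\sqrt2\,\bar a}\le\nu\le1,\qquad1\le\nu_i\le\Omega\quad(i\ge2).\tag{17}
$$

Let $\eta=(\Lambda_\kappa^{1/2}q,\dot q)$. The Lyapunov function of [9] can be written as
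$$
W=\tfrac12|\eta|^2+\tfrac\kappa2d^2=W_L+\frac{\kappa(\bar a-a)}{2\bar a}z^2.\tag{18}
$$
It is a positive definite quadratic form in the closed-loop state. By (16), $\dot W=-\kappa d\dot z\le-\Gamma d^2$.

Fix $T>0$, and set $P_0=\sqrt{\bar aW(0)/\kappa}$ and $P=P_0+\epsilon\|z\|_T$. We then have
$$
\bar a\|d\|_T\le P_0,\qquad\bar a\big(|\eta|^2+d^2\big)\le2P_0^2,\qquad\max\{|\dot y|,\nu|y|\}\le\Omega|\eta|.\tag{19}
$$

***Step 2: frequencies away from resonance.*** Define
$$
I_1=\{\nu/2<|\omega|<2\nu\},\qquad I_2=\{1/2<|\omega|<2\Omega\},\qquad S=\mathbb R\setminus(I_1\cup I_2).
$$
A hat denotes the Fourier transform. Closed-loop signals are first restricted to $[0,T]$ and extended by zero.

We have $\dot\eta=J_\kappa\eta-\kappa(0,b)d$, where $J_\kappa$ is skew-symmetric with eigenvalues $\pm j\nu_i$. Thus
$$
(j\omega I-J_\kappa)\hat\eta=-\kappa(0,b)\hat d+\eta(0)-\mathrm e^{-j\omega T}\eta(T).
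$$
For $\omega\in S$, every eigenvalue of $J_\kappa$ is at distance at least $\frac12\max\{\nu,|\omega|\}$ from $j\omega$. By (17) and (19),
$$
\int_S|\hat\eta|^2d\omega\le C\Big(\frac{\|d\|_T^2}{\nu^2}+\frac{\sup_t|\eta|^2}{\nu}\Big)\le CP^2.\tag{20}
$$
Both $\dot y$ and $\nu y$ are fixed linear functionals of $\eta$ of norm at most $\Omega$. Hence $\widehat{\dot y}$ and $\nu\hat y$ have $L^2(S)$ norms at most $CP$.

***Step 3: resonant frequencies.*** Extend $z|_{[0,T]}$ to $Z\in H^1(\mathbb R)$ by the tails $z(0)\mathrm e^{\nu t}$ for $t<0$ and $z(T)\mathrm e^{-\nu(t-T)}$ for $t>T$. By (17) and (19),
$$
\int_{\mathbb R\setminus[0,T]}\big(\dot Z^2+\nu^2Z^2\big)dt=\nu\big(z(0)^2+z(T)^2\big)\le CP^2.\tag{21}
$$
Together with (16) and (19), this gives $\|(|Z|')_+\|\le CP$.

On $[0,T]$ we have $Z=y-d$, and $\widehat{\dot d}=j\omega\hat d+\mathrm e^{-j\omega T}d(T)-d(0)$. Therefore (19) and (21) imply
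$$
\big\|j\omega\hat Z-\widehat{\dot y}\big\|_{L^2(-2\Omega,2\Omega)}+\nu\big\|\hat Z-\hat y\big\|_{L^2(-2\Omega,2\Omega)}\le CP.\tag{22}
$$
By Step 2, both $\omega\hat Z$ and $\nu\hat Z$ have $L^2$ norms at most $CP$ on $S\cap[-2\Omega,2\Omega]$.

We now apply Lemma 5 twice. First take $\mu=\nu/2$. Since $[-\mu,\mu]\subset S$, we have $\|\dot\ell\|+\nu\|\ell\|\le CP$, and the lemma gives $\nu\|r\|\le CP$. Thus $\nu\|Z\|\le CP$. In particular, $\omega\hat Z$ has $L^2(I_1)$ norm at most $CP$.

Next take $\mu=1/2$. Since $[-\mu,\mu]\subset S\cup I_1$, we again have $\|\dot\ell\|\le CP$, and the lemma gives $\|r\|\le CP$. Thus $\omega\hat Z$ has $L^2(I_2)$ norm at most $CP$.

By (22), $\widehat{\dot y}$ has $L^2$ norm at most $CP$ on $I_1\cup I_2$. Combining this with Step 2, we obtain, for some $C_1\ge1$,
$$
\|\dot y\|_T+\nu\|z\|_T\le C_1\big(P_0+\epsilon\|z\|_T\big).
$$
Choose $k_h\ge3C_1\Gamma\bar a$. Then $\epsilon\le\nu/(2C_1)$ by (17), and hence
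$$
\|\dot y\|_T+\nu\|z\|_T\le2C_1P_0.\tag{23}
$$

***Step 4: comparison with the linear loop.*** The error in Lemma 4 is
$$
f=\kappa\big(\dot z-\bar ad-(\bar a-a)z\big).
$$
Since $\bar a-a\le1/\bar a\le\sqrt2\,\nu$, the bounds (16) and (23) give
$$
\|f\|_T^2\le C\kappa^2P_0^2=C\,\Gamma W(0).
$$
As $W_L\le W$, inequality (13) yields $\int_0^TW_L\,dt\le C\tau W(0)$.

The last term of (18) is at most $\kappa\nu^2z^2$. By (23), its integral is at most $C\kappa P_0^2=C\bar aW(0)$. Lemma 4 gives $\bar a\le5\Omega^2\tau$. Since $W$ is nonincreasing, we conclude that
$$
T\,W(T)\le\int_0^TW\,dt\le C_2\tau W(0).
$$
Take $T=\mathrm eC_2\tau$ and apply this estimate on successive intervals. We obtain $W(t)\le\mathrm e^{1-t/T}W(0)$, so $\sigma(G,\mathcal H)\ge1/(2\mathrm eC_2\tau)$. The second inequality of the theorem follows from (12). ∎

Let $\sigma_{\rm lin}(G)$, $\sigma_{\rm H}(G)$ and $\sigma_{\rm net}(G)$ be the suprema of the decay rate over linear IRCs, HIGS-based IRCs and HIGS networks, respectively.

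**Corollary 1.** For every $\Omega>1$ and $N\ge5$,
$$
\frac N2\ \le\ \sup_{G\in\mathcal P(N,\Omega)}\frac{\sigma_{\rm lin}(G)}{\sigma_{\rm net}(G)}\ \le\ \sup_{G\in\mathcal P(N,\Omega)}\frac{\sigma_{\rm lin}(G)}{\sigma_{\rm H}(G)}\ \le\ \frac{2N+1}{c(\Omega)} .
$$

*Proof.* Every plant (1) has a stabilizing IRC, so $\sigma_{\rm net}\ge\sigma_{\rm H}>0$ by Theorem 2. The first inequality follows from Theorem 1. The last follows by taking the supremum over $K$ in Theorem 2. ∎

**Remark 2.** Corollary 1 compares the asymptotic rates of tuned controllers. The linear loop in Theorem 1 has poles of multiplicity $N-1$, so its rate is sensitive to parameter errors. Theorem 2 shows that some concentration of poles is necessary for a large gap. Indeed, the loss is at most $\tau\sigma_0/c(\Omega)$, and $\tau\sigma_0$ is large only if many poles contribute to $\tau$ at the same frequency.

## V. EXAMPLE

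In this section, we return to the mass-spring system $G(s)=1/(s^2+1)$ used in [9]. The IRC with $\Gamma=8/(3\sqrt3)$ and $D=-9/8$ has $a=\sqrt3$. Its closed-loop polynomial is
$$
(s+a)(s^2+1)-\Gamma=(s+1/\sqrt3)^3,
$$
so its decay rate is $1/\sqrt3\approx0.577$.

By Lemma 1, a HIGS network with positive decay rate gives $\ddot y=-(1-\gamma(t))y$ with $0\le\gamma(t)\le1$. For $V=\dot y^2+y^2/2$, we have
$$
\dot V=(2\gamma-1)y\dot y\ge-V/\sqrt2 .
$$
Hence every HIGS network has rate at most $1/\sqrt8\approx0.354$. This is an elementary variable-stiffness estimate of the type studied in [11].

Arbitrarily light attachments turn this constant gap into a gap of order $N$. Let $\pm j\mu_1,\dots,\pm j\mu_{N-1}$ be the zeros of $G_\delta$, which interlace its poles. Foster's expansion [18] of $1/(sG_\delta(s))$ gives
$$
\frac1{G_\delta(s)}=m_0s^2+k_0+\sum_{i=1}^{N-1}\frac{m_i\mu_i^2s^2}{s^2+\mu_i^2},
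$$
with positive coefficients. This describes a cart of mass $m_0$ on a spring $k_0$, carrying masses $m_i$ on springs $m_i\mu_i^2$. The force and the position measurement are both at the cart.

By Lemma 3, the quantities $m_0=|b|^{-2}$, $k_0=1/G_\delta(0)$ and $\mu_i$ tend to $1$ as $\delta\to0$. Since $1/G_\delta(1)\to2$, the total attached mass tends to zero. Thus $G_\delta$ is an arbitrarily small mechanical modification of the example in [9]. With $99$ attached masses, for instance, a first-order linear IRC has at least $50$ times the decay rate of every HIGS network.

## VI. CONCLUSION

For undamped colocated plants with $N$ modes within a fixed frequency ratio, replacing the integrator of an IRC by a HIGS reduces the best decay rate by a factor of order $N$ in the worst case. A single HIGS-based IRC always achieves this order. Neither a HIGS-based $\mathrm{PII}^2\mathrm{RC}$ nor any larger network in the sense of Definition 2 improves it. The results do not cover controllers that combine HIGS elements with linear filters, and we have not determined whether the constant in Theorem 2 can be made independent of $\Omega$.

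## REFERENCES

[1] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Trans. Autom. Control*, vol. 53, no. 4, 2008.

[2] I. R. Petersen and A. Lanzon, "Feedback control of negative-imaginary systems," *IEEE Control Syst. Mag.*, vol. 30, no. 5, 2010.

[3] S. S. Aphale, A. J. Fleming, and S. O. R. Moheimani, "Integral resonant control of collocated smart structures," *Smart Mater. Struct.*, vol. 16, no. 2, 2007.

[4] D. A. Deenen, M. F. Heertjes, W. P. M. H. Heemels, and H. Nijmeijer, "Hybrid integrator design for enhanced tracking in motion control," in *Proc. American Control Conference*, 2017.

[5] S. J. A. M. van den Eijnden, M. F. Heertjes, W. P. M. H. Heemels, and H. Nijmeijer, "Hybrid integrator-gain systems: A remedy for overshoot limitations in linear control?" *IEEE Control Syst. Lett.*, vol. 4, no. 4, 2020.

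[6] K. Shi, N. Nikooienejad, I. R. Petersen, and S. O. R. Moheimani, "A negative imaginary approach to hybrid integrator-gain system control," arXiv:2209.01759, 2022.

[7] K. Shi, N. Nikooienejad, I. R. Petersen, and S. O. R. Moheimani, "Negative imaginary control using hybrid integrator-gain systems: Application to MEMS nanopositioner," arXiv:2310.15828, 2023.

[8] K. Shi, D. Dadkhah, I. R. Petersen, and S. O. R. Moheimani, "Digital control of negative imaginary systems using discrete-time multi-HIGS: Application to a dual-stage MEMS force sensor," arXiv:2604.10176, 2026.

[9] K. Shi and I. R. Petersen, "Hybrid integrator-gain system based integral resonant controllers for negative imaginary systems," in *Proc. IEEE Conference on Decision and Control*, 2024; arXiv:2403.15140.

[10] D. A. Deenen et al., "Projection-based integrators for improved motion control: Formalization, well-posedness and stability of hybrid integrator-gain systems," *Automatica*, vol. 133, 2021.

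[11] C. D. Rahn and C. D. Mote, "On the stability of the damped Hill's equation with arbitrary, bounded parametric excitation," *J. Appl. Mech.*, vol. 60, no. 2, pp. 366–370, 1993.

[12] A. A. Agrachev and M. Motta, "Lyapunov exponents of linear switched systems," *Regul. Chaotic Dyn.*, vol. 30, no. 4, pp. 481–503, 2025.

[13] D. Henrion and M. L. Overton, "Maximizing the closed loop asymptotic decay rate for the two-mass-spring control problem," arXiv:math/0603681, 2006.

[14] A. R. Bergen, L. O. Chua, A. I. Mees, and E. W. Szeto, "Error bounds for general describing function problems," Memorandum UCB/ERL M81/55, University of California, Berkeley, 1981.

[15] A. Gelb and W. E. Vander Velde, *Multiple-Input Describing Functions and Nonlinear System Design*. McGraw-Hill, 1968, ch. 4.

[16] A. Haraux, "Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps," *Portugal. Math.*, vol. 46, 1989.

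[17] J. J. Moreau, "Evolution problem associated with a moving convex set in a Hilbert space," *J. Differential Equations*, vol. 26, 1977.

[18] E. A. Guillemin, *Synthesis of Passive Networks*. Wiley, 1957.
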